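# Repeated Entries Make the Fourth-Root Rate of the Conv4Rec Loss Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledent, Kasalický, Alves and Lauw proved that minimizing the Conv4Rec cross-entropy on $N$ i.i.d. interactions recovers a realizable sampling distribution with total variation error $\widetilde O((B^2d/N)^{1/4})$. Here $d$ counts embedding coordinates and decoder weights, and $B$ bounds the scores. We show that this is the exact worst-case rate of their estimator. Our setting has free user embeddings of any dimension $r\ge2$ and a bias-free ReLU decoder with one fully connected layer, fixed depth and fixed convolutional widths. We assume that $\log d\ll B\ll\sqrt{N/d}$ and that $N$ is at most a quarter of the number of entries. The norms are either unconstrained or bounded by a suitable polynomial in $d$. The slow rate is caused by entries whose expected count is close to one, and we quantify their effect up to a logarithm. An explicit example shows that the excess rating error can be of order $B\sqrt{d/N}$. In contrast, changing one term of the loss gives the near-minimax total variation rate $\widetilde O(\sqrt{d/N})$.

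## I. Introduction

A recommender system observes which items a user consumes and how the user rates them. Conv4Rec [1] models both signals with one softmax per user-item pair, whose classes are the possible ratings and "no interaction". Its main guarantee for implicit feedback [1, Theorem 3] has order $N^{-1/4}$. Its generalization gap bounds have order $N^{-1/2}$, a contrast that the authors point out.

One would expect the fourth root to be an artifact. It comes from a global Rademacher bound followed by Pinsker's inequality, whereas likelihood methods in correctly specified parametric models normally converge at the rate $\sqrt{d/N}$. We show that it is real.

The reason is that the loss in that theorem is not the likelihood of the i.i.d. sample. An entry drawn $Y$ times gives weight $1-Y$ to the class "no interaction", and this weight can be negative. Consider $s$ entries, each with expected count nearly one. With constant probability their total count exceeds $s$ by about $\sqrt s$. Raising their scores to $B$ then lowers the loss by about $B\sqrt s$, although the predicted probabilities barely move. With $d$ such groups the reward is $Bd\sqrt s$. A true signal of amplitude $\varepsilon$ on $N$ other entries is worth only $N\varepsilon^2$. For $s\approx N/d$, the two balance at $\varepsilon\approx(B^2d/N)^{1/4}$.

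The difficulty is to show that a trained deep decoder cannot collect both rewards, since it might compress the signal and spend its remaining capacity on the noise. We let the estimator design its own hard instance. If it succeeds, we shrink the noise pattern that it fitted and make that pattern part of the next ground truth. Each further success stores $\Omega(d)$ new bits in a network of the same size, and this can happen only a bounded number of times.

Our contributions, for the model of Section III, are as follows.

1. We bound the squared total variation error by $\widetilde O(Bd/(\gamma N))$ whenever at most $d/\gamma^2$ entries have expected count above $1-\gamma$ (Theorem 1).
2. Our main result is a matching lower bound for $r\ge2$, in the range $\log d\ll B\le1/\gamma\ll\sqrt{N/d}$ and under the density and norm conditions above (Theorem 2). In the worst case over $\gamma$, the bounds agree up to constants (Corollary 3).
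3. For one-dimensional embeddings and two ratings, we give an explicit hard instance that also covers rating prediction (Theorem 4).
4. We show that a Poisson loss is minimax optimal up to a logarithm in the same range (Proposition 5). Thus the loss is responsible for the slow rate.

## II. Related Works

**Recovery of interaction probabilities:** To our knowledge, [1, Theorem 3] is the best earlier guarantee for this estimator, and no matching lower bound has appeared. A fourth-root Hellinger rate occurs in one-bit matrix completion over nuclear norm balls [2], where it reflects the size of the class. Parametric rates hold for low-rank multinomial models [3]. Poisson models are well established in recommendation [4] and in low-rank estimation [5]. The techniques behind Proposition 5 are classical.

**Losses with negative weights:** The Conv4Rec loss has the form of the unbiased risk used in positive-unlabeled learning [6]. Kiryo et al. [7] identified overfitting of the negative part of such risks. We determine what this mechanism costs in a correctly specified model.

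**Slow rates for risk minimization:** Proper logistic regression can have slow rates under misspecification [8], [9]. Minimum contrast estimators can be suboptimal on very large classes [10]. Our class is parametric and contains the truth, and another proper estimator attains the fast rate.

Comparing a good competitor with the oscillation of the loss near the truth is a known lower-bound strategy [11]. Kur and Rakhlin [12] show, for convex classes with Gaussian noise, that accurate least squares requires a rich neighbourhood of the truth. One round of our argument is similar in spirit. We have not seen its iteration elsewhere. Our saturation condition plays the role of the margin conditions in classification [13], [14].

## III. Methodology

**Basic notation:** There are $m$ users, $n$ items and ratings $u_1<\dots<u_k$, with $\tilde u=u_k-u_1$. Entries are written $e=(i,j)\in E=[m]\times[n]$. We draw $N$ i.i.d. samples from a distribution $p$ on $E\times[k]$. Let $Y_{e,\kappa}$ be the counts, $\lambda=Np$ their means and $\xi=Y-\lambda$. For $p$, $\lambda$ and $Y$, omitting $\kappa$ means summing over $\kappa\in[k]$.

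**Architecture:** User $i$ has an embedding $x_i\in\mathbb R^r$. With $\sigma$ the ReLU, the scores are
$$g_{i,j,\cdot}=W^L\sigma\big(W^{L-1}\cdots\sigma(W^1_jx_i)\big)\in\mathbb R^{k+1}.$$
The matrices $W_j^1\in\mathbb R^{K_1\times r}$ form the fully connected layer. The other layers are $1\times1$ convolutions shared between items, and the last one is linear. We assume $L\ge2$ and hidden widths $K_1,\dots,K_{L-1}\ge2$. With $K_L=k+1$, put
$$d=mr+nrK_1+\sum_{\ell=2}^LK_\ell K_{\ell-1}.$$
This is the quantity $mr+D_2$ of [1]. The *size* of a network is
$$\max_i\|x_i\|\cdot\max_j\|W^1_j\|\cdot\prod_{1<\ell<L}\|W^\ell\|\cdot\max_\kappa\|W^L_{\kappa,\cdot}\|,$$
in Euclidean and spectral norms.

The probabilities $G_e=\operatorname{softmax}(g_e)$, indexed by $0,\dots,k$, depend only on the log-odds $h_{e,\kappa}=g_{e,\kappa}-g_{e,0}$, $\kappa\in[k]$. For $\chi\in(0,\infty]$, let $\mathcal H_\chi$ be the set of log-odds tensors of networks with size at most $\chi$ and $\|g\|_\infty\le B$.

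**Loss function and training:** The loss in [1, Theorem 3], multiplied by $N$, is
$$\mathcal L(h)=-\sum_{e\in E}\Big[\sum_{\kappa=1}^kY_{e,\kappa}\log G_{e,\kappa}+(1-Y_e)\log G_{e,0}\Big].\tag{1}$$
A *cross-entropy estimator* over $\mathcal H$ is any rule returning $\hat h\in\mathcal H$ with $\mathcal L(\hat h)\le\inf_{\mathcal H}\mathcal L+d$. This includes all exact minimizers.

The estimate $\hat p$ is $(\hat G_{e,\kappa})_{e,\kappa\ge1}$ normalized to total mass one. The excess rating error is $\mathcal E=\sum_ep_e(\hat F_e-F^*_e)^2$, where $\hat F_e$ and $F^*_e$ are the conditional mean ratings under $\hat p$ and $p$.

As in [1], $p$ is *realizable* in $\mathcal H$ if some $h^*\in\mathcal H$ has $G^*_{e,\kappa}=\lambda_{e,\kappa}$ for all $e$ and $\kappa\ge1$. This forces $\lambda_e<1$ and $N<mn\le d^2$.

**Saturation:** For $\gamma\in(0,1]$, we call $p$ *$\gamma$-unsaturated* if
$$\#\{e:\lambda_e>1-\gamma\}\le d/\gamma^2.$$
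Every realizable $p$ has this property when $\gamma\le\min\{1/2,\sqrt{d/(2N)}\}$.

**Remarks:**

- By homogeneity, $\mathcal H_\chi$ corresponds to the class $\mathcal G_{\chi,\beta,\nu}$ used in the proof of [1, Theorem 3], with zero initialization and $\beta=L$. As in that class, the embeddings are free. We make no claim about restricted encoders.
- The results concern (1), in which repeated entries are counted with multiplicity. They do not concern training on deduplicated data.
- Throughout, $B\ge1$ and $N\ge d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the *shape* $(k,L,K_1,\dots,K_{L-1})$. They do not depend on $m,n,r,N,B,\gamma$ or $\chi$.

## IV. Recovery Bounds

### A. Upper bounds

**Theorem 1.** Let $p$ be $\gamma$-unsaturated and realizable in some $\mathcal H\subseteq\mathcal H_\infty$. With probability at least $1-\delta$, every cross-entropy estimator over $\mathcal H$ satisfies
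$$\mathrm{KL}(p\|\hat p)\lesssim B\min\left\{\sqrt{\frac{d+\log(2/\delta)}N},\ \frac{d\log(dB)+\log(2/\delta)}{\gamma N}\right\}.$$
Moreover, $\mathrm{TV}(p,\hat p)^2\le\frac12\mathrm{KL}(p\|\hat p)$ and $\mathcal E\le\frac{\tilde u^2}2\mathrm{KL}(p\|\hat p)$.

**Interpretation:** The first term gives the rate of [1] without logarithms. The second gives the total variation rate $\widetilde O(\sqrt{Bd/N})$ when, for example, all expected counts are at most $1/2$. The rating bound has worst-case order $N^{-1/2}$ and allows noise, whereas the one in [1] has order $N^{-1/4}$ and is stated for noiseless ratings.

### B. Matching lower bounds

**Theorem 2.** For every shape there are constants $c,C>0$ and an integer $T$ with the following property. Let $r\ge2$, $N\le mn/4$ and
$$C\log d\le B\le\frac1\gamma\le\frac1C\sqrt{\frac Nd}.\tag{2}$$
Let $\chi=\infty$. For every cross-entropy estimator over $\mathcal H_\chi$ there is a $\gamma$-unsaturated $p$, realizable in $\mathcal H_\chi$, such that
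$$\mathbb P\left(\mathrm{TV}(p,\hat p)\ge c\sqrt{\frac{Bd}{\gamma N}}\right)\ge\frac9{10}.$$
For each finite $\chi_0\ge d$, the same statement holds for at least one $\chi\in\{\chi_0d,\chi_0d^2,\dots,\chi_0d^T\}$.

Taking $\gamma=C\sqrt{d/N}$ and combining the two theorems gives the exact rate.

**Corollary 3.** Let $r\ge2$, $N\le mn/4$ and $C\log d\le B\le\sqrt{N/d}/C$. For $\chi=\infty$, and for some $\chi\le d^{T+1}$, every cross-entropy estimator over $\mathcal H_\chi$ satisfies
$$\sup_{p\text{ realizable}}\operatorname{median}\mathrm{TV}(p,\hat p)\asymp\left(\frac{B^2d}N\right)^{1/4}.$$

**Interpretation:** The bound of [1] depends on $\chi$ only logarithmically. Hence none of its exponents in $N$, $d$ and $B$ can be improved. The lower bound applies with every weight trained, and the matrix may be very sparse overall.

### C. An explicit example

The hard distribution in Theorem 2 depends on the estimator. In the simplest case it can be written down.

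**Theorem 4.** Let $r=1$, $k=2$, all hidden widths be at least $4$, and $2B\le\chi\le\infty$. Let $m\ge n$ with $m$ even. For a sufficiently large constant $C$, suppose that
$$C\log m\le1/\gamma\le\sqrt n/C,\qquad2\log(1/\gamma)\le B\le\gamma n.$$
There are $N\in[mn/2,mn]$ and an explicit $p$, realizable in $\mathcal H_\chi$, with the following properties. All $\lambda_e$ are at most $1-\gamma$, and at most $m/\gamma^2$ of them exceed $3/4$. With probability at least $9/10$, every cross-entropy estimator over $\mathcal H_\chi$ satisfies
$$\mathrm{TV}(p,\hat p)^2\gtrsim\frac{Bd}{\gamma N}\qquad\text{and}\qquad\mathcal E\gtrsim\tilde u^2\frac{Bd}{\gamma N}.$$

**Remark:** Here $d/N\asymp1/n$. Taking $\gamma=C/\sqrt n$ shows that the rating bound $\tilde u^2B\sqrt{d/N}$ is attained.

Intermediate exponents occur as well. Suppose that $p\{e:\lambda_e>1-t\}=O(t^a)$ for a fixed $a>0$. Theorem 1 with $\gamma$ of order $(d/N)^{1/(2+a)}$ gives
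$$\mathrm{TV}(p,\hat p)^2=\widetilde O\big(B(d/N)^{(1+a)/(2+a)}\big).$$
The example with $m=n$ and $\gamma=n^{-1/(2+a)}$ satisfies this condition and attains the rate up to a logarithm. These are the exponents of classification under Tsybakov's condition.

### D. A loss with the parametric rate

Replace the term $-(1-Y_e)\log G_{e,0}$ of (1) by $1-G_{e,0}$. This gives
$$\mathcal L^{\rm Poi}(h)=\sum_{e}\sum_{\kappa=1}^k\big(G_{e,\kappa}-Y_{e,\kappa}\log G_{e,\kappa}\big).$$

**Proposition 5.** Let $p$ be realizable in $\mathcal H\subseteq\mathcal H_\infty$, and let $\hat h$ minimize $\mathcal L^{\rm Poi}$ over $\mathcal H$ to within $d$. With probability at least $1-\delta$,
$$\mathrm{TV}(p,\hat p)^2\lesssim\frac{d\log(dB)+\log(1/\delta)}N,$$
and $\mathcal E$ obeys the same bound multiplied by $\tilde u^2$.

Conversely, assume the conditions of Theorem 2 and let $\chi\ge d$. Any estimator whatsoever has $\mathbb E\,\mathrm{TV}(p,\hat p)\gtrsim\sqrt{d/N}$ for some $\gamma$-unsaturated $p$ realizable in $\mathcal H_\chi$.

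**Conclusion:** In the setting of Corollary 3, the fourth-root guarantee of [1] is sharp for its estimator but not for the estimation problem. The gap is governed by the nearly saturated entries. We have not determined the dependence on the shape, or whether Theorem 2 holds for every large finite $\chi$.

## Appendix A. Notations and General Considerations

For $A\subseteq E$ and a tensor $\psi$ on $E\times[k]$, write
$$\langle\xi,\psi\rangle_A=\sum_{e\in A,\kappa}\xi_{e,\kappa}\psi_{e,\kappa},\qquad\|\psi\|_A^2=\sum_{e\in A,\kappa}\lambda_{e,\kappa}\psi_{e,\kappa}^2,\qquad\Delta_A(h)=\sum_{e\in A}\mathrm{KL}(G_e^*\|G_e).$$
Entry $e$ contributes $\mathcal L_e(h)=\log(1+\sum_\kappa e^{h_{e,\kappa}})-\sum_\kappa Y_{e,\kappa}h_{e,\kappa}$ to (1). Hence the *gain* of $h$ on $A$ is
$$\Gamma_A(h):=\sum_{e\in A}\big[\mathcal L_e(h^*)-\mathcal L_e(h)\big]=\langle\xi,h-h^*\rangle_A-\Delta_A(h).\tag{3}$$

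For fixed $\psi$, the variable $\langle\xi,\psi\rangle_A$ is a sum of $N$ centered i.i.d. terms. Using $\log(1+x)\le x$, and $e^x-1-x\le x^2$ for $|x|\le1$, we get
$$\operatorname{Var}\langle\xi,\psi\rangle_A\le\|\psi\|_A^2,\qquad\log\mathbb Ee^{t\langle\xi,\psi\rangle_A}\le t^2\|\psi\|_A^2\quad\text{if }\|t\psi\|_\infty\le1.\tag{4}$$

Let $\mathcal F_\chi$ be the set of $m\times n$ matrices computed by networks of size at most $\chi$ whose last layer has a single row. No bound is imposed on their entries. Write $f\mathbf1$ for the tensor whose $k$ slices all equal $f$.

**Lemma A.1.**

(a) If $h\in\mathcal H_\chi$, then $\|h\|_\infty\le2B$ and each slice $h_{\cdot,\kappa}$ lies in $\mathcal F_{2\chi}$. Setting rows or columns of $h$ to zero keeps it in $\mathcal H_\chi$. If $f\in\mathcal F_\chi$ and $\|f\|_\infty\le B$, then $f\mathbf1\in\mathcal H_\chi$.

(b) If $f\in\mathcal F_\chi$, then $(f_{\pi(i),\pi'(j)})\in\mathcal F_\chi$ for all maps $\pi:[m]\to[m]$ and $\pi':[n]\to[n]$. Multiplying the columns, or the rows, by factors in $[0,a]$ gives a member of $\mathcal F_{a\chi}$.

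(c) The matrix $(\langle x_i,v_j\rangle)$ lies in $\mathcal F_\chi$ whenever $\chi\ge2\max_i\|x_i\|\max_j\|v_j\|$.

*Proof.* Rows and columns can be copied or rescaled by copying or rescaling the $x_i$ and the $W_j^1$. A slice of $h$ is computed by the difference of two rows of $W^L$. For $f\mathbf 1$, use one zero row and $k$ equal rows. For (c), carry $\sigma(\langle x_i,v_j\rangle)$ and $\sigma(-\langle x_i,v_j\rangle)$ through the first two channels and subtract them in the last layer. ∎

Let $\operatorname{clip}$ denote entrywise truncation to $[-1,1]$. Let $\mathcal C$ be the set of tensors whose slices all belong to $\operatorname{clip}(\mathcal F_\infty)$. It contains $h/(2B)$ for every $h\in\mathcal H_\infty$.

**Lemma A.2.** There is a constant $C_0$ with the following property. For every probability measure $Q$ and $\eta\in(0,1]$, each subset of $\operatorname{clip}(\mathcal F_\infty)$ or of $\mathcal C$ has an internal $\eta$-net in $L^1(Q)$ with at most $(2/\eta)^{C_0d}$ elements. In particular, each subset of $\mathcal H_\infty$ has an internal $d^{-2}$-net in sup norm of log-cardinality $D\lesssim d\log(dB)$.

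*Proof.* We use the layerwise counting argument of [15]. Fix $P\ge d$ entries with thresholds, and let $K=\max_\ell K_\ell$. Once the earlier activation patterns at these entries are fixed, the preactivations of the next layer are at most $KP$ polynomials of degree at most $L+1$ in the parameters. The same holds for the outputs minus the thresholds. By Lemma F.1, shattering requires
$$2^P\le\big[2(2e(L+1)KP/d)^d\big]^L,$$
so $P\lesssim d$. Thus $\mathcal F_\infty$ has pseudo-dimension $\lesssim d$, and clipping does not increase it. Apply Lemma F.2 to each slice. For the last claim, take $Q$ uniform and $\eta=(2Bkmnd^2)^{-1}$. ∎

**Lemma A.3.** If $\sum_{e\in A}\lambda_e\le a$ and $\alpha\in(0,1]$, then
$$\mathbb E\sup_{\substack{z,z'\in\mathcal C\\\|z-z'\|_A^2\le\alpha a}}|\langle\xi,z-z'\rangle_A|\lesssim\sqrt{da\,\alpha\log(2/\alpha)}+d\log(2/\alpha).$$
In particular, $\mathbb E\sup_{z\in\mathcal C}|\langle\xi,z\rangle_A|\lesssim\sqrt{da}+d$.

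*Proof.* Apply Lemma F.3 to the functions $(z-z')1_A$, with envelope $F=2\cdot1_A$ and $N\varsigma^2=\min\{\alpha a,4\sum_{e\in A}\lambda_e\}$. Then $\|F\|_{L^2(p)}^2/\varsigma^2\le4/\alpha$. The entropy assumption holds with $V\lesssim d$, by Lemma A.2 applied to $Q$ conditioned on $A\times[k]$. For the second claim, take $z'=0$ and $\alpha=1$. ∎

## Appendix B. Upper Bounds

Let $w_\kappa=\log(G_{e,\kappa}/G^*_{e,\kappa})$, so that $h_{e,\kappa}-h^*_{e,\kappa}=w_\kappa-w_0$. The elementary inequality $e^w-1-w\ge w^2/(2+|w|)$ gives
$$\mathrm{KL}(G_e^*\|G_e)=\sum_{\kappa=0}^kG^*_{e,\kappa}(e^{w_\kappa}-1-w_\kappa)\ge\sum_{\kappa=0}^kG^*_{e,\kappa}\frac{w_\kappa^2}{2+|w_\kappa|}.\tag{5}$$

**Lemma B.1.** Suppose that at most $J$ entries of $A$ have $\lambda_e>1-\gamma$. With probability at least $1-\delta$, all $h\in\mathcal H_\infty$ satisfy
$$\Gamma_A(h)+\tfrac12\Delta_A(h)\lesssim B\left[\frac{d\log(dB)+\log(1/\delta)}\gamma+\gamma J\right].$$

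*Proof.* Put $\psi=h-h^*$. Then $\|\psi\|_\infty\le4B$ and $|w_\kappa|\le8B$. If $G^*_{e,0}\ge\gamma$, then (5) gives
$$\sum_{\kappa\ge1}\lambda_{e,\kappa}(w_\kappa-w_0)^2\le\frac2\gamma\sum_{\kappa\ge0}G^*_{e,\kappa}w_\kappa^2\le\frac{20B}\gamma\mathrm{KL}(G_e^*\|G_e).$$
With $t=\gamma/(40B)$, it follows that $t\|\psi\|_A^2\le\frac12\Delta_A(h)+B\gamma J$.

By (4) and a union bound, with probability at least $1-\delta$,
$$\langle\xi,\psi\rangle_A\le t\|\psi\|_A^2+\frac{D+\log(1/\delta)}t$$
on the sup-norm net of Lemma A.2. Since $\|\xi\|_1\le2N\le2d^2$, passing from the net to all $h$ adds at most $3$. Now use (3). ∎

**Proof of Theorem 1.** We have $\Gamma_E(\hat h)\ge-d$. Lemma B.1 with $J=d/\gamma^2$ and confidence $\delta/2$ bounds $\Delta_E(\hat h)/N$ by the second term.

Also, $\Delta_E(\hat h)\le d+4B\sup_{z\in\mathcal C}|\langle\xi,z\rangle_E|$. Lemma A.3 and the bounded differences inequality then bound $\Delta_E(\hat h)/N$ by the first term.

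It remains to compare divergences, as in [1]. Let $\mathcal G=\sum_{e,\kappa\ge1}\hat G_{e,\kappa}$. Applying $a\log(a/b)\ge a-b$ to the terms with $\kappa=0$ gives
$$\Delta_E(\hat h)\ge N\,\mathrm{KL}(p\|\hat p)+N\log(N/\mathcal G)+\mathcal G-N\ge N\,\mathrm{KL}(p\|\hat p).$$
The total variation bound is Pinsker's inequality. For the rating bound, $|\hat F_e-F_e^*|$ is at most $\tilde u$ times the total variation distance between the conditional rating distributions. Apply Pinsker's inequality at each entry, then the chain rule. ∎

## Appendix C. Lower Bounds

We first quantify the reward from repeated entries. Since $x\mapsto\log(1+ke^x)$ is $1$-Lipschitz,
$$\mathcal L_e(f\mathbf1)-\mathcal L_e(f'\mathbf1)\ge(Y_e-1)(f'_e-f_e)\qquad\text{if }f'_e\ge f_e.\tag{6}$$

**Lemma C.1.** Take $J$ disjoint groups of $s\le N/4$ entries, all with $1-1/(100\sqrt s)\le\lambda_e\le1$. Let $S_1,\dots,S_J$ be their total counts. With probability at least $1-1600/J$,
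$$\sum_{a=1}^J(S_a-s)_+\ge J\sqrt s/40.$$

*Proof.* The centered binomial $X=S_a-\mathbb ES_a$ has $s/2\le\mathbb EX^2\le s$ and $\mathbb EX^4\le4s^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt s}{4\sqrt2}.$$
Hence $\mathbb E(S_a-s)_+\ge\frac12\mathbb E|X|-\sqrt s/100\ge\sqrt s/20$.

Resampling one observation changes the sum by at most one, and changes it with probability at most $2Js/N$. By the Efron–Stein inequality, its variance is at most $Js$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 2.** The architecture enters only through Lemmas A.1 and A.2, which are symmetric in rows and columns. So assume $m\ge n$. Then $d\asymp mr$.

We choose constants in this order: $\alpha$ small, $T$ large, $\theta$ small, $c=\tau:=\theta^{T+1}$, and $C$ large. In this proof, $O(\cdot)$ may depend on the shape and on $T$, but not on $\theta$ or $C$. The constants in $\lesssim$ and $\asymp$, and the constants $c_1,c_2$, are independent of all these choices.

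Put
$$v=d/\gamma,\qquad\varepsilon=\sqrt{Bv/N},\qquad\varepsilon_t=\theta^{t+1}\varepsilon,\qquad\chi_t=\chi_0d^t.$$
We allow $\chi_0=\infty$, which covers the first assertion. By (2) and $N\le d^2$, taking $C$ large makes $d$ as large as we wish and ensures
$$\sqrt N\le d\le d\log d\le\tau^2v,\qquad Bv\le d/\gamma^2\le\theta^2N,\qquad B\le1/\gamma\le\sqrt d,\qquad\varepsilon\ge d^{-1/2}.\tag{7}$$

Suppose that the theorem fails. Then for each $t\in[T]$ some cross-entropy estimator over $\mathcal H_{\chi_t}$ satisfies
$$\mathbb P\big(\mathrm{TV}(p,\hat p)<\tau\varepsilon\big)>1/10\tag{8}$$
for every $\gamma$-unsaturated $p$ realizable in $\mathcal H_{\chi_t}$.

**Layout.** Let
$$s=\Big\lfloor\frac1{2\gamma^2}\Big\rfloor,\qquad q=(r-1)s,\qquad M=mq,\qquad R=\Big\lfloor\frac N{4(T+2)M}\Big\rfloor\ge1.$$
Then $M\le d/(2\gamma^2)$ and $\sqrt{dM}\asymp m(r-1)\sqrt s\asymp v$. Divide the columns into three kinds.

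- There are $q$ *hot* columns, in $r-1$ groups of $s$. Their entries form the set $H$.
- There are $T+2$ *memory* blocks, labelled $+,-,1,\dots,T$, each with $Rq$ columns. Their entries form the set $I$, with $N/8\le|I|\le N/4$.
- The other columns are *fillers*. Since $|H|+|I|\le N/3$, they contain at least $3N$ entries.

**The invariant.** Write $[x]=\min\{|x|,1\}$. After $t$ rounds we will have patterns $z^1,\dots,z^t\in[-1,1]^{m\times q}$. Define $Z^t$ on $I$ as follows. It equals $\pm1$ on the blocks $\pm$, consists of $R$ copies of $z^a$ on each block $a\le t$, and vanishes on the remaining blocks.

We will also have a matrix $y\in\mathcal F_{\chi_t}$ with $\|y\|_\infty\le B$ and
$$\sum_{e\in I}[y_e]^2=O(\theta)Bv,\qquad\sum_{e\in I}[y_e/\varepsilon_t-Z^t_e]=O(\theta)N.\tag{9}$$
At $t=0$, take the rank-one matrix $\varepsilon_0Z^0$, extended by zero. The constants in (9) may grow in each round, which is harmless because there are only $T$ rounds.

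To measure capacity, restrict the members of $\operatorname{clip}(\mathcal F_\infty)$ to their first $Tq$ columns, and view them as tuples $w=(w^1,\dots,w^T)$ of $m\times q$ matrices. By Lemma A.2, these tuples have an internal net $\mathcal N_0$ of radius $\alpha M/2$ in the entrywise $\ell^1$ norm, with
$$|\mathcal N_0|\le(4T/\alpha)^{C_0d}.$$
Let $\mathcal N_t$ consist of those $w\in\mathcal N_0$ with $\|w^a-z^a\|_1\le\alpha M$ for all $a\le t$.

Steps 1–5 pass from $t<T$ to $t+1$.

**Step 1: The next ground truth.** By (9), block $+$ has a column $j_+$ and block $-$ has a column $j_-$ with
$$\sum_i[y_{i,j_\pm}/\varepsilon_t\mp1]=O(\theta)m.$$
Call a row good if both of its deviations are at most $1/2$. Only $O(\theta)m$ rows are bad. Replace every bad row of $y$ by the good row that contributes least to the first sum in (9). That sum at most doubles, and the second grows by $O(\theta)N$. So (9) still holds, and now every row is good.

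Define $f^*$ to equal $y$ on $I$. Set each hot column to $(4\log d)\,y_{\cdot,j_+}/\varepsilon_t$, whose entries lie in $[2\log d,6\log d]$. Set filler column $j$ to $a_jy_{\cdot,j_-}/\varepsilon_t$, with $a_j\in[0,4\log d]$. Put $h^*=f^*\mathbf1$.

If all $a_j$ vanish, the total mass $\sum_{e,\kappa\ge1}G^*_{e,\kappa}$ exceeds $N$. If all are maximal, it is at most $N/3+k<N$. Raise the $a_j$ continuously, one at a time, until the mass is exactly $N$. Every filler, with at most one exception, is then either zero or *dead*, meaning that its entries are at most $-2\log d$.

Let $A_0$ be the set of entries in zero fillers. Its mass is at least $N-N/3-k-m\ge N/2$. Each of its entries has mass at least $1/2$, so $|A_0|\le2N$.

The columns were scaled by at most $4\log d/\varepsilon_t\le d$, and $6\log d\le B/2$. By Lemma A.1, $p=(G^*_{e,\kappa}/N)_{e,\kappa\ge1}$ is realizable in $\mathcal H_{\chi_{t+1}}$.

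Let $A_1=\{e\in I:|f_e^*|>1\}$ and $A_2=E\setminus(H\cup A_1)$. By (9) and (7),
$$|A_1|=O(\theta)Bv=O(\theta)d/\gamma^2.$$
On $A_2$ we have $1-\lambda_e\ge\gamma_0:=1/(1+k\exp(1))>\gamma$. Since $|H|+|A_1|\le d/\gamma^2$, the distribution $p$ is $\gamma$-unsaturated.

Draw a sample from $p$, and let $\hat h\in\mathcal H_{\chi_{t+1}}$ be given by the estimator in (8). Below we use eight auxiliary events: one from Lemma C.1, two from Chebyshev's inequality, three from Lemma A.3 with Markov's inequality, and two from Lemma B.1. Give each failure probability at most $1/100$. Together with the event in (8), they define a *good event* of probability at least $1/50$. Steps 2–4 take place on this event.

**Step 2: The estimator fits the noise.** Define a competitor $f^\circ$. For each user and each group of hot columns, use the value $B$ if the total count exceeds $s$, and keep the value of $f^*$ otherwise. Use $-2\log d$ on dead columns and zero everywhere else.

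This is an inner product matrix in dimension $r$, with one coordinate per group and one constant coordinate. By Lemma A.1(c), it needs size at most $4B\sqrt r\log d\le d^2\le\chi_{t+1}$. Hence $f^\circ\mathbf1\in\mathcal H_{\chi_{t+1}}$.

On $H$ we have $\lambda_e\ge1-d^{-2}$ and $f_e^*\le B/2$. Thus (6) and Lemma C.1 give $\Gamma_H(f^\circ\mathbf1)\gtrsim Bv$.

Off $H$ the competitor is deterministic. By Chebyshev's inequality, its noise term in (3) has absolute value $\lesssim B\sqrt N$. Its divergence has three parts.

- A memory entry costs $\lesssim[f_e^*]^2$, by the chi-square bound on the divergence from the uniform distribution.
- The exceptional filler costs at most $m\log(k+1)$.
- A dead entry costs at most $\log(1+kd^{-2})$, because $G^*_{e,\kappa}\le G^\circ_{e,\kappa}$ for $\kappa\ge1$.

By (7) and (9), all these costs sum to $O(\theta)Bv$. Therefore
$$\Gamma_E(\hat h)\ge\Gamma_E(f^\circ\mathbf1)-d\gtrsim Bv.$$

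We now locate this gain. Chebyshev's inequality gives $|\langle\xi,h^*\rangle_H|\lesssim B\sqrt N$, so
$$\Gamma_H(\hat h)\le\langle\xi,\hat h\rangle_H+O(\theta)Bv.$$
Lemma A.3 gives
$$\Gamma_{A_1}(\hat h)\lesssim B\big(\sqrt{d|A_1|}+d\big)=O(\sqrt\theta)Bv.$$
Lemma B.1, with $\gamma_0$ in place of $\gamma$ and $J=0$, gives
$$\Gamma_{A_2}(\hat h)\le O(\theta)Bv-\tfrac12\Delta_{A_2}(\hat h).$$
For small $\theta$, we conclude that
$$\langle\xi,\hat h\rangle_H\ge c_1Bv+\tfrac12\Delta_{A_2}(\hat h)$$
with a constant $c_1\in(0,1]$. By Lemma A.3, the left side is $\lesssim Bv$. Hence
$$\Delta_{A_2}(\hat h)\lesssim Bv.\tag{10}$$

Choose the slice $\kappa$ that contributes most to $\langle\xi,\hat h\rangle_H$. Write $\hat f=\hat h_{\cdot,\kappa}$, and let $z^{t+1}$ be the restriction of $\hat f/(2B)$ to $H$. With $c_2=c_1/(2k)$,
$$\sum_{e\in H}\xi_{e,\kappa}z^{t+1}_e\ge c_2v.\tag{11}$$

**Step 3: The estimator retains the memory.** The estimate $\hat p$ is normalized, so we first control $\mathcal G=\sum_{e,\kappa'\ge1}\hat G_{e,\kappa'}$.

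Setting the columns of $A_0$ to zero keeps $\hat h$ in the class and makes it equal to $h^*$ there. Hence $\Gamma_{A_0}(\hat h)\ge-d$. Lemma B.1 and (7) give
$$\Delta_{A_0}(\hat h)\lesssim Bd\log d\le\tau^2\varepsilon^2N.$$
Let $\mu\ge N/2$ and $\hat\mu$ be the masses of $A_0$ under $G^*$ and $\hat G$. The Pinsker and Cauchy–Schwarz inequalities give $|\hat\mu-\mu|\lesssim\tau\varepsilon N$. The event in (8) gives $|N\hat\mu/\mathcal G-\mu|\le\tau\varepsilon N$. It follows that $|\mathcal G-N|\lesssim\tau\varepsilon N$. Using that event again,
$$\sum_{e\in E}\|\hat G_e-G_e^*\|_1\lesssim\tau\varepsilon N.$$

On $I\setminus A_1$, all $k+1$ coordinates of $G_e^*$ are bounded below by a constant. Therefore $[\hat f_e-y_e]\lesssim\|\hat G_e-G_e^*\|_1$ there. Since $\tau\varepsilon/\varepsilon_t\le\theta$ and $|A_1|=O(\theta)N$, we obtain
$$\sum_{e\in I}[(\hat f_e-y_e)/\varepsilon_t]=O(\theta)N.\tag{12}$$

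**Step 4: The fitted noise becomes signal.** Define $y'$ to be $\theta\hat f$ on all memory blocks except block $t+1$. On that block use $R$ copies of $\varepsilon_{t+1}z^{t+1}$. Set $y'$ to zero off $I$.

Every column of $y'$ is a column of $\hat f$ times a factor in $[0,1/2]$. So $y'\in\mathcal F_{\chi_{t+1}}$ and $\|y'\|_\infty\le B$.

The second part of (9) holds for $y'$. Indeed, the new block has no error. On the others, $y'/\varepsilon_{t+1}=\hat f/\varepsilon_t$, so (12) and the triangle inequality apply.

For the first part, the new block contributes at most $\varepsilon_{t+1}^2N\le\theta Bv$. The set $A_1$ contributes at most $|A_1|=O(\theta)Bv$. At any other memory entry, put $\psi=\hat f_e-y_e$. Inequality (5) gives $\min\{\psi^2,|\psi|\}\lesssim\mathrm{KL}(G_e^*\|\hat G_e)$. Hence
$$[\theta\hat f_e]^2\le2[y_e]^2+2\theta\min\{\psi^2,|\psi|\}\le2[y_e]^2+O(\theta)\,\mathrm{KL}(G_e^*\|\hat G_e).$$
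Summing and using (10) proves the first part. Thus every sample in the good event restores the invariant.

**Step 5: The round uses up capacity.** Let $w\in\mathcal N_{t+1}$. Place $w^{t+1}$ and $z^{t+1}$ on $H$ in slice $\kappa$, with zeros elsewhere. By Lemma A.1(b), both tensors lie in $\mathcal C$. Their squared distance in $\|\cdot\|_H$ is at most $2\alpha M$.

By Lemma A.3, on the good event their inner products with $\xi$ differ by at most a constant times
$$v\sqrt{\alpha\log(1/\alpha)}+d\log(1/\alpha).$$
Fix $\alpha$ small enough, depending only on the shape. For large $C$, this difference is then at most $c_2v/2$. By (11),
$$\sum_{e\in H}\xi_{e,\kappa}w_e^{t+1}\ge c_2v/2.$$

For fixed $w$ and $\kappa$, apply (4) with exponential parameter $c_2\gamma/2$. The last event has probability at most
$$\exp\big(-c_2^2d/4+c_2^2\gamma^2M/4\big)\le\exp(-c_2^2d/8).$$
The set $\mathcal N_t$ was fixed before this sample was drawn. Averaging over the good event therefore yields a sample in it for which
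$$|\mathcal N_{t+1}|\le50k\,e^{-c_2^2d/8}|\mathcal N_t|\le e^{-c_2^2d/16}|\mathcal N_t|.$$
Fix that sample, with its $z^{t+1}$ and $y'$, and begin the next round.

**The contradiction.** Choose $T$ with $c_2^2T/16>C_0\log(4T/\alpha)$. Then $\mathcal N_T$ is empty.

On the other hand, consider the final matrix $y$. In each block $1,\dots,T$, select the copy of $q$ columns that contributes least to the second sum in (9). By Lemma A.1(b), these columns of $\operatorname{clip}(y/\varepsilon_T)$ form one of the tuples covered by $\mathcal N_0$.

For $|z|\le1$ we have $|\operatorname{clip}(x)-z|\le2[x-z]$. So the $\ell^1$ distance from this tuple to $(z^1,\dots,z^T)$ is
$$O(\theta)N/R=O(\theta)M\le\alpha M/2.$$
Its nearest point in $\mathcal N_0$ thus belongs to $\mathcal N_T$, a contradiction. ∎

## Appendix D. The Explicit Example

**Proof of Theorem 4.** We choose small constants $\theta$ and $\tau$, and then $C$ large. Let $\omega_i=1$ for half of the users and $\omega_i=-1$ for the others. Put
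$$s=\lfloor(200\gamma)^{-2}\rfloor\le n/2,\qquad\varepsilon=\theta\sqrt{B/(\gamma n)}\le\theta,\qquad v=d/\gamma,\qquad H=[m]\times[s].$$
Define
$$h^*_{i,j,\cdot}=(b,b)\quad(j\le s),\qquad h^*_{i,j,\cdot}=(-\varepsilon\omega_i,\varepsilon\omega_i)\quad(j>s).$$
Choose $b$ so that $1/(1+2e^b)\in[\gamma,2\gamma]$ and the total mass is an integer $N$. This is possible because $ms\gamma\ge1$.

Then $0<b\le B/2$, and $\lambda_e\in[2/3,3/4]$ off $H$. This gives the stated properties of $N$ and $\lambda$. Also, $d\asymp m$, $m\sqrt s\asymp v$ and $N\varepsilon^2\asymp\theta^2Bv$.

To realize $h^*$, take $x_i=\omega_i$. On the first four channels, let $W^1_j=b(1,-1,0,0)^\top$ for $j\le s$ and $W_j^1=\varepsilon(0,0,1,-1)^\top$ otherwise. Use identities in the middle layers, and last-layer rows $0$, $(1,1,-1,1)$ and $(1,1,1,-1)$. The size is at most $2B$.

We use six auxiliary events, each with failure probability at most $1/100$.

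**Claim 1:** The tensor $z=\hat h/(2B)$ satisfies $\langle\xi,z\rangle_H\ge c_1v$ for a constant $c_1>0$.

Let $f^\circ$ vanish off $H$. On $H$, let it equal $B$ for users whose total count in $H$ exceeds $s$, and $b$ for the others. It has rank one, so $f^\circ\mathbf1\in\mathcal H_\chi$.

By (6) and Lemma C.1, its gain on $H$ is $\gtrsim Bv$. By Chebyshev's inequality, its cost off $H$ is $\lesssim N\varepsilon^2+\sqrt N$. Hence $\Gamma_E(\hat h)\gtrsim Bv$ for small $\theta$ and large $C$.

Lemma B.1 gives $\Gamma_{E\setminus H}(\hat h)\lesssim Bd\log m\le Bv/C$. Chebyshev's inequality gives $|\langle\xi,h^*\rangle_H|\lesssim B\sqrt N\le Bv/C$. The claim follows from (3).

**Claim 2:** If $\mathrm{TV}(p,\hat p)\le\tau\varepsilon$ or $\mathcal E\le(\tilde u\tau\varepsilon)^2$, then $\langle\xi,z\rangle_H<c_1v$.

Let $\pi_e^*$ and $\hat\pi_e$ be the conditional probabilities of the second rating. Either hypothesis implies $\sum_ep_e|\hat\pi_e-\pi_e^*|\le2\tau\varepsilon$. So some column $j>s$ has $\sum_i|\hat\pi_{i,j}-\pi^*_{i,j}|\lesssim\tau\varepsilon m$. By Markov's inequality, all but $O(\sqrt\tau)m$ users are *good*, in the sense that
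$$\hat h_{i,j,2}-\hat h_{i,j,1}=2\varepsilon\omega_i\big(1+O(\sqrt\tau)\big).$$

Since $r=1$ and the network is positively homogeneous, users whose embeddings have the same sign have positively proportional rows in $\hat h$. Two such good users must have the same $\omega_i$, and the proportionality factor is $1+O(\sqrt\tau)$. Good users have nonzero embeddings, and both values of $\omega_i$ occur among them. As there are only two signs, all good users in the same half have the same sign.

Form $z'\in\mathcal C$ by replacing each row of $z$ with the row of a fixed good user from the same half. Then $\|z-z'\|_H^2\lesssim\sqrt\tau\,ms$. For small $\tau$ and large $C$, Lemma A.3 gives $\langle\xi,z-z'\rangle_H\le c_1v/3$. Finally,
$$\langle\xi,z'\rangle_H\le\sum_{\omega=\pm1}\sum_{j\le s}\sum_{\kappa=1}^2\Big|\sum_{i:\omega_i=\omega}\xi_{i,j,\kappa}\Big|.$$
The right side has expectation at most $4s\sqrt m\lesssim v/C$. By Markov's inequality, it is at most $c_1v/3$ for large $C$. This proves the claim.

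The two claims rule out both hypotheses of Claim 2. Since $\tau^2\varepsilon^2\asymp Bd/(\gamma N)$, the theorem follows. ∎

## Appendix E. The Poisson Loss

**Proof of Proposition 5.** Let $\rho(h)=\sum_{e,\kappa\ge1}(\sqrt{G_{e,\kappa}}-\sqrt{\lambda_{e,\kappa}})^2$. For fixed $h$ with total mass $\mathcal G$,
$$\mathbb E\exp\Big(\tfrac12\big[\mathcal L^{\rm Poi}(h^*)-\mathcal L^{\rm Poi}(h)\big]\Big)=e^{(N-\mathcal G)/2}\Big(\frac1N\sum_{e,\kappa\ge1}\sqrt{G_{e,\kappa}\lambda_{e,\kappa}}\Big)^N\le e^{-\rho(h)/2}.$$
With probability at least $1-\delta$, every $h$ in the sup-norm net of Lemma A.2 therefore satisfies
$$\rho(h)\le\mathcal L^{\rm Poi}(h)-\mathcal L^{\rm Poi}(h^*)+2D+2\log(1/\delta).$$
Moving to a nearest net point changes each $\log G_{e,\kappa}$ by at most $2d^{-2}$. It thus changes $\mathcal L^{\rm Poi}$ and $\sqrt\rho$ by $O(1)$. Hence $\rho(\hat h)\lesssim d\log(dB)+\log(1/\delta)$.

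For nonzero vectors, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. For distributions, $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|$. Applied to the whole tensor, these inequalities give $\mathrm{TV}(p,\hat p)^2\le4\rho(\hat h)/N$. Applied entry by entry, they give $\mathcal E\le4\tilde u^2\rho(\hat h)/N$.

For the converse, assume $m\ge n$ by symmetry. Take $r-1$ groups of $s=\lfloor N/(2mr)\rfloor$ columns and pair up the users. For each pair and group, choose a sign $\omega$. Give the two users log-odds $\omega\eta$ and $-\omega\eta$ on that group, where $\eta$ is a small constant times $s^{-1/2}$. An unpaired user gets zero.

Give the remaining columns the common log-odds in $[-2\log d,0]$ that makes the total mass $N$. This value does not depend on the signs. By Lemma A.1, all these distributions are realizable, and they have $\lambda_e\le1-\gamma$ everywhere.

Flipping one sign changes the law of the sample by $\lesssim s\eta^2$ in divergence. It changes $p$ by $\asymp s\eta/N$ in $\ell^1$, on entries specific to that sign. Assouad's lemma gives risk $\gtrsim mrs\eta/N\asymp\sqrt{d/N}$. ∎

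## Appendix F. Classic Lemmas

**Lemma F.1** ([15, Lemma 17]). If $P\ge d$ polynomials $f_1,\dots,f_P$ in $d$ variables have degree at most $b$, then $(1\{f_a>0\})_{a\le P}$ takes at most $2(2ebP/d)^d$ values.

**Lemma F.2** ([16]). In a $[0,1]$-valued class of pseudo-dimension $V$, an $\eta$-separated set in $L^1(Q)$ has at most $e(V+1)(2e/\eta)^V$ elements, for every probability measure $Q$ and $\eta\in(0,1]$.

**Lemma F.3** ([17, Corollary 5.1], on a finite domain). Let $\mathcal U$ be a function class with envelope $F$, and let $A\ge e$ and $V\ge1$. Suppose that for every probability measure $Q$ and $\eta\in(0,1]$, the class has an $L^2(Q)$ net of radius $\eta\|F\|_{L^2(Q)}$ with at most $(A/\eta)^V$ elements. Let $X_1,\dots,X_N$ be i.i.d. from $P$, and suppose that $\sup_{\psi\in\mathcal U}P\psi^2\le\varsigma^2\le PF^2$. Put $\Lambda=\log(A\|F\|_{L^2(P)}/\varsigma)$. Then, up to an absolute constant,
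$$\mathbb E\sup_{\psi\in\mathcal U}\Big|\sum_{a=1}^N\big(\psi(X_a)-P\psi\big)\Big|\lesssim\sqrt{VN\varsigma^2\Lambda}+V\|F\|_\infty\Lambda.$$
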